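\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\title{\Large\bf Bloc Voting in Large Spatial Elections:\\ The Center Squeeze and the Number of Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the winners of Bloc voting with $k$ seats when $m\to\infty$ candidates and at least $m$ voters are drawn from the same smooth density on $\R^d$. Suppose $k/m\to0$ and $k\ge m^{4/(d+4)}\log m$. If $d=1$, then for every density that is positive on an interval and zero elsewhere, all but a vanishing fraction of the seats go to the extreme quantiles. If $d=2$ and the density is positive with all moments finite, the winners leave every bounded set; the moment condition cannot be dropped. If $d\ge3$ and the tails are Gaussian-like, the winners instead approach the maximum points of an explicit curvature of the density. For the standard normal distribution these points form the sphere of radius $\sqrt{2d/(d-2)}$. We also find a sharp threshold for normal voters on a line, assuming only $k/\log m\to\infty$. With probability tending to one, the winning set is Gehrlein-stable if $k/m$ stays bounded above $0.411\ldots$, and excludes the Condorcet winner if $k/m$ stays bounded below this value.
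\end{abstract}

\noindent{\footnotesize{\bf MSC:} 91B12; 91B14; 60D05}

\section{Introduction}

In a Bloc election for $k$ seats, each voter names $k$ of the $m$ candidates, and the $k$ candidates named most often are elected. The method is common in local elections. Since a united majority can take every seat, one might expect it to favor the political center.

Calver, Pallan, Park and Wilson \cite{CPPW} proved that this expectation is correct when preferences are single-peaked and $k\ge m/2$: every winner then beats every loser head-to-head. For smaller $k$, their simulations with up to seven candidates often show a \emph{center squeeze}, with seats going to candidates near the ends of the spectrum. Elkind et al.\ \cite{EF17} had seen something similar with two issues. For a Gaussian electorate in the plane, Bloc winners came more often from a ring than from the center. Bloc was the only method in their study to show this \emph{inversion effect}.

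In this article we prove that the squeeze persists in large elections, and that its strength depends on the number $d$ of issues. As in both studies, voters and candidates are drawn from one distribution, and voters support the nearest candidates. We assume a smooth density $f$ and let $m\to\infty$ with $k/m\to0$. We also need $k$ to grow fast enough that sampling noise does not decide the election; $k\ge m^{4/(d+4)}\log m$ is sufficient. There are three cases.
\begin{itemize}
\item \emph{One issue.} If $f$ is positive on an interval and zero elsewhere, all but $o(k)$ seats go to the extreme quantiles. No symmetry, unimodality or tail condition is needed (Theorem \ref{one}).
\item \emph{Two issues.} If $f$ is positive and has all moments finite, the winners leave every bounded set (Theorem \ref{two}). However, there is a heavy-tailed electorate that elects its center (Example \ref{sphere}).
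\item \emph{Three or more issues.} If $f$ has Gaussian-like tails, the winners stay bounded and approach the set on which $-f^{-1}\operatorname{div}(f^{-2/d}\nabla f)$ is largest (Theorem \ref{three}). For a normal distribution this set never contains the mean (Corollary \ref{gauss}).
\end{itemize}
For the two one-dimensional models simulated in \cite{CPPW}, we also find the ratio $k/m$ at which the squeeze ends, assuming only $k/\log m\to\infty$. It is approximately $0.411$ in one model and $0.432$ in the other (Theorem \ref{threshold}).

To our knowledge, earlier evidence on the location of Bloc winners in these models has come from simulation \cite{CPPW,EF17,FL16}. The authors of \cite{EF17} suggested that central candidates lose because they take votes from each other, and our curvature measures the balance between this competition and the supply of voters. The closest limit theorem is due to Tomlinson, Ugander and Kleinberg \cite{TUK}: for $k=1$ and a uniform electorate on an interval, the position of the winner is asymptotically uniform. The distortion of scoring rules with candidates drawn from the voters is studied in \cite{CDK}, and committees with many candidates under impartial culture in \cite{LQWX}.

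A Bloc vote total is also an in-degree in a $k$-nearest-neighbor graph, where points of large in-degree are known as hubs \cite{RNI}. The random walk on this graph has limiting generator proportional to $\mathcal L=f^{-2/d}(\Delta+2\nabla\log f\cdot\nabla)$; see \cite{THJ} and \cite{HSJ}. Our curvature is a multiple of $\mathcal L^*f/f$, so the local expansion in Proposition \ref{expansion} is what that work formally predicts. To find the winners we must also compare central candidates with those in the tails, where the expansion is not valid.

Section 2 describes the model and estimates vote shares. Sections 3, 4 and 5 treat one, two, and more than two issues. Section 6 lists some remaining questions.

\section{Bloc Voting, Spatial Elections and Vote Shares}

Let $\mu$ be a probability distribution on $\R^d$. \emph{Throughout, its density $f$ is positive and twice continuously differentiable on an open set $\Omega$, and zero elsewhere.} We write $f=e^{-V}$ on $\Omega$. There are $N\ge m$ voters, drawn independently from $\mu$. The candidates $X_1,\dots,X_m$ are either $m$ distinct voters chosen at random, as in \cite{CPPW}, or an independent sample from $\mu$, as in \cite{EF17}. Each voter ranks the candidates by Euclidean distance and votes for the first $k$. Ties in vote totals may be broken in any way.

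\begin{example}\label{seven}\textbf{A center squeeze.}
Place candidates $A,\dots,G$ at $\frac18,\dots,\frac78$, spread the voters evenly over $[0,1]$, and let $k=2$. The ballots $AB$ and $FG$ are each cast by $\frac28$ of the voters, and $BC,CD,DE,EF$ each by $\frac18$. So $B$ and $F$ have vote share $\frac38$, all others have $\frac28$, and the winning set is $BF$.
\end{example}

The distribution $\mu$ is fixed, while $k$ and $N$ depend on $m$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $m\to\infty$. We put
\[
\alpha=\frac km,\qquad \eta=10\sqrt{\frac{\log m}{k}},\qquad \alpha_\pm=(1\pm\eta)\alpha .
\]
Several results assume that
\begin{equation}\label{regime}
\frac km\to0\qquad\text{and}\qquad\frac{k^{d+4}}{m^4(\log m)^d}\to\infty .
\end{equation}
The second condition says that $\eta=o(\alpha^{2/d})$.

\subsection{Limiting Vote Shares}

Let $B(y,\rho)$ be the closed ball with center $y$ and radius $\rho$. A voter at $y$ ranks about a fraction $\mu(B(y,|y-x|))$ of the candidates above a candidate at $x$. This suggests the following definition.

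\begin{definition}
For $\beta>0$, let
\[
R(y,x)=\int_{B(y,|y-x|)}f,\qquad E_\beta(x)=\{y:R(y,x)\le\beta\},\qquad S_\beta(x)=\int_{E_\beta(x)}f .
\]
We write $R^h$, $E^h_\beta$ and $S^h_\beta$ when $f$ is replaced by another locally integrable function $h\ge0$, whose total mass may be infinite.
\end{definition}

\noindent\textbf{Observation:} For a unit vector $\theta$, the balls $B(x+\rho\theta,\rho)$ increase with $\rho$. Hence $R(\cdot,x)$ is nondecreasing along rays from $x$, and $E_\beta(x)$ is star-shaped about $x$.

\begin{lemma}\label{sampling}
Suppose $k\le m/2$ and $k/\log m\to\infty$. Let $T_i$ be the fraction of voters who vote for $X_i$. Then w.h.p., for all $i$,
\[
(1-\eta)S_{\alpha_-}(X_i)-\eta\alpha\le T_i\le(1+\eta)S_{\alpha_+}(X_i)+\eta\alpha .
\]
\end{lemma}

\begin{proof}
We use Bernstein's inequality for a binomial variable $Z$ in the form
\[
\Pr(|Z-\mathbb EZ|\ge t)\le2\exp\bigl(-t^2/(2\mathbb EZ+t)\bigr).
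\]
Call a voter at $y$ \emph{typical} if at most $k$ candidates satisfy $R(y,X_i)\le\alpha_-$ and at least $k$ satisfy $R(y,X_i)\le\alpha_+$. Both sets of candidates are initial segments of her ranking. So a typical voter votes for $X_i$ if $y\in E_{\alpha_-}(X_i)$, and only if $y\in E_{\alpha_+}(X_i)$.

Given $y$, the numbers $R(y,X_i)$ are independent and uniform on $[0,1]$, apart from one zero if the voter is herself a candidate. The two counts therefore have means within $1$ of $(1\pm\eta)k$. Taking $t=\eta k-1$ shows that a given voter is atypical with probability at most $m^{-3}$ for large $m$. By Markov's inequality, w.h.p.\ the fraction of atypical voters is at most $1/m$.

Now condition on $X_i$ and let $p=S_{\alpha_\pm}(X_i)$. The voters other than $X_i$ fall in $E_{\alpha_\pm}(X_i)$ independently with probability $p$. For $t=\eta(p+\alpha)N/2$, the exponent in Bernstein's inequality has absolute value at least $\eta^2N\alpha/12\ge8\log m$. So w.h.p., for all $i$ and both signs, the fraction of voters in $E_{\alpha_\pm}(X_i)$ is within $\eta(p+\alpha)/2+1/N$ of $p$. The result follows because $1/N+1/m\le\eta\alpha/2$ for large $m$.
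\end{proof}

\begin{corollary}\label{compare}
Suppose $k\le m/2$ and $k/\log m\to\infty$. Let $A,D$ be nonrandom sets and $a,b$ bounded numbers, all possibly depending on $m$, such that
\[
S_{\alpha_-}\ge a\alpha_-\ \text{on }A,\qquad S_{\alpha_+}\le b\alpha_+\ \text{on }D,\qquad (a-b)/\eta\to\infty .
\]
\begin{enumerate}
\item If $\liminf\mu(A)/\alpha>1$, then w.h.p.\ no winner lies in $D$.
\item If $\eps>0$ and $\liminf\mu(A)/\alpha\ge1-\eps$, then w.h.p.\ at most $2\eps k$ winners lie in $D$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{sampling}, w.h.p.\ every candidate in $A$ has strictly more votes than every candidate in $D$. If a candidate in $D$ wins, then all candidates in $A$ win, and none of them lies in $D$. W.h.p.\ $A$ contains more than $k$ candidates in the first case, and at least $(1-2\eps)k$ in the second.
\end{proof}

\subsection{The Curvature of an Electorate}

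To first order, $S_\beta(x)$ equals $\beta$ at every point of $\Omega$, since a region with more voters has proportionally more candidates. We need the next term.

\begin{definition}
Let $\omega$ be the volume of the unit ball in $\R^d$. The curvature of $f=e^{-V}$ is
\[
K=K_f=\frac{1}{2d(\omega f)^{2/d}}\left(\frac2d\,\frac{|\nabla f|^2}{f^2}-\frac{\Delta f}{f}\right)
=\frac{1}{2d(\omega f)^{2/d}}\left(\Delta V-\frac{d-2}{d}|\nabla V|^2\right).
\]
\end{definition}

This is a positive constant times $-f^{-1}\operatorname{div}(f^{-2/d}\nabla f)$. The name comes from the case $d=2$, where $2\pi K$ is the Gaussian curvature of the metric $f\,|dx|^2$.

\begin{proposition}\label{expansion}
Suppose the locally integrable functions $h_n\ge0$ converge in $C^2$, on a ball about $0$, to a function $h$ with $h(0)>0$. If $\beta_n\to0$, then
\[
S^{h_n}_{\beta_n}(0)/\beta_n=1+\bigl(K_h(0)+o(1)\bigr)\beta_n^{2/d}.
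\]
In particular, as $\beta\to0$, uniformly on compact subsets of $\Omega$,
\begin{equation}\label{local}
S_\beta(x)/\beta=1+\bigl(K(x)+o(1)\bigr)\beta^{2/d}.
\end{equation}
\end{proposition}

\begin{proof}
Let $p$ and $H$ be the gradient and Hessian of $h_n/h_n(0)$ at $0$, and define $r$ by $h_n(0)\omega r^d=\beta_n$. For a unit vector $\theta$, put $a=p\cdot\theta$ and $q=\theta^TH\theta$. A uniform point $z$ of $B(\rho\theta,\rho)$ has mean $\rho\theta$, and $zz^T$ has mean $\rho^2(\theta\theta^T+\mathrm{Id}/(d+2))$. Taylor's theorem gives, uniformly in $\theta$ and $\rho\le2r$,
\begin{equation}\label{ball}
R^{h_n}(\rho\theta,0)=h_n(0)\,\omega\rho^d\left(1+a\rho+\Bigl(\frac q2+\frac{\tr H}{2(d+2)}\Bigr)\rho^2+o(r^2)\right).
\end{equation}
For large $n$ the left side is strictly increasing on $[0,2r]$ and exceeds $\beta_n$ at $\rho=2r$. By the Observation, $E^{h_n}_{\beta_n}(0)=\{s\theta:0\le s\le\rho(\theta)\}$, where $\rho(\theta)$ makes \eqref{ball} equal to $\beta_n$. Thus $\rho(\theta)=r-ar^2/d+o(r^2)$.

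Let $\langle\cdot\rangle$ denote the average over unit vectors $\theta$. In polar coordinates, with $\rho=\rho(\theta)$,
\[
S^{h_n}_{\beta_n}(0)=\left\langle h_n(0)\,\omega\rho^d\Bigl(1+\frac{d}{d+1}a\rho+\frac{d}{2(d+2)}q\rho^2+o(r^2)\Bigr)\right\rangle .
\]
Dividing inside the average by \eqref{ball}, we obtain
\[
\frac{S^{h_n}_{\beta_n}(0)}{\beta_n}=\left\langle1-\frac{a\rho}{d+1}+\Bigl(\frac{a^2}{d+1}-\frac{q}{d+2}-\frac{\tr H}{2(d+2)}\Bigr)\rho^2\right\rangle+o(r^2).
\]
Substitute for $\rho$ and use $\langle a\rangle=0$, $\langle a^2\rangle=|p|^2/d$ and $\langle q\rangle=\tr H/d$. The right side becomes
\[
1+\Bigl(\frac{|p|^2}{d^2}-\frac{\tr H}{2d}\Bigr)r^2+o(r^2),
\]
which is the first claim. For \eqref{local}, apply it to $h_n=f(x_n+\cdot)$ for any sequence $x_n$ converging in $\Omega$.
\end{proof}

\begin{corollary}\label{principle}
Assume \eqref{regime}. If $D\subset\Omega$ is compact and $\max_DK<\sup_\Omega K$, then w.h.p.\ no winner lies in $D$.
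\end{corollary}

\begin{proof}
Choose $\max_DK<\kappa_1<\kappa_2$ and a closed ball $A\subset\Omega$ of positive radius on which $K>\kappa_2$. By \eqref{local}, Corollary \ref{compare} applies with $a=1+\kappa_2\alpha^{2/d}$ and $b=1+\kappa_1\alpha^{2/d}$.
\end{proof}

\section{Bloc Voting with One Issue}

In this section $d=1$ and $\Omega$ is an interval, bounded or not. Let $F$ be the distribution function and $Q=F^{-1}$ the quantile function. For $0<\beta<1/2$, define
\[
g(u)=F\Bigl(\frac{Q(u)+Q(u+\beta)}2\Bigr)\qquad(0<u<1-\beta),
\]
with $g(u)=0$ for $u\le0$ and $g(u)=1$ for $u\ge1-\beta$. If $x=Q(u)$, then $R(y,x)=|F(2y-x)-u|$. So $E_\beta(x)$ is an interval whose endpoints have quantiles $g(u-\beta)$ and $g(u)$, and
\begin{equation}\label{difference}
s(u):=S_\beta(Q(u))=g(u)-g(u-\beta)\qquad(0<u<1).
\end{equation}

\subsection{Arbitrary Electorates}

Formula \eqref{difference} telescopes when $u$ advances in steps of $\beta$. This lets us find strong candidates in a tail without knowing its shape. As in Example \ref{seven}, each tail supplies about half a committee.

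\begin{theorem}\label{one}
Let $d=1$ and let $\Omega$ be an interval. Suppose $k/m\to0$ and $k^3/(m^2\log m)\to\infty$. For every $\delta\in(0,\frac12)$, the fraction of the winners that lie in $[Q(\delta),Q(1-\delta)]$ tends to $0$ in probability.
\end{theorem}

\begin{proof}
The growth condition says that $\eta=o(\alpha)$. Fix $\eps\in(0,\frac14)$, and let $\beta=\alpha_-$ and $J=\lfloor\delta/\beta\rfloor$. Since $Q$ is smooth near $\delta$, we have $g(u)=u+\beta/2+o(\beta)$ uniformly for $u$ near $\delta$. For $\frac12+\eps\le t\le1$ we have $g((t-1)\beta)=0$, so for large $m$
\[
\sum_{j=0}^{J-1}s((t+j)\beta)=g((t+J-1)\beta)=\bigl(J+t-\tfrac12+o(1)\bigr)\beta\ge\bigl(J+\tfrac\eps2\bigr)\beta .
\]
Hence for each such $t$, at least one term is at least $a\beta$, where $a=1+\eps\beta/(2\delta)$. Integrating over $t$, the set of $u\in(0,\delta]$ with $s(u)\ge a\beta$ has measure at least $(\frac12-\eps)\beta$. Reflecting the line gives the same bound in $[1-\delta,1)$.

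Thus $A=\{x:S_\beta(x)\ge a\beta\}$ has $\mu(A)\ge(1-2\eps)\beta$. On $D=[Q(\delta),Q(1-\delta)]$, formula \eqref{local} gives $S_{\alpha_+}\le b\alpha_+$ with $b=1+O(\alpha^2)$. Since $\eta=o(\alpha)$, we have $(a-b)/\eta\to\infty$. By Corollary \ref{compare}, w.h.p.\ at most $4\eps k$ winners lie in $D$.
\end{proof}

\subsection{Head-to-Head Contests}

Assume now that $N$ is odd. Every head-to-head contest is won by the candidate closer to the median voter, so her first choice is the Condorcet winner \cite{B48}. We use the terminology of \cite{HE17,CPPW}. A set is \emph{Gehrlein-stable} \cite{G85} if each member beats each non-member head-to-head. The only such set of size $k$ is the ballot $W^*$ of the median voter, which is also the Copeland winning set. A set is \emph{locally stable for quota $q$} if no non-member is preferred to all of its members by $q$ or more voters.

If $k/m\to0$, then w.h.p.\ $W^*$ lies between the quartiles. So in the setting of Theorem \ref{one}, the Bloc and Copeland winning sets have only $o(k)$ members in common.

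We can say more for the two spatial models of \cite{CPPW}. In the EN model, $\mu$ is standard normal. In the EB model, it is an equal mixture of normal distributions with means $\pm1$ and variance $1$. Up to constants, $V(x)$ is $x^2/2$ and $x^2/2-\log\cosh x$, respectively, so $V''$ is $1$ or $\tanh^2x$. In both cases $V$ is even, and $V''$ is positive and nondecreasing on $(0,\infty)$. Since $\Omega=\R$, the functions $g$ and $s$ are jointly continuous in $u$ and $\beta$.

\begin{lemma}\label{shape}
In the EN and EB models, for $0<\beta<\frac12$, the function $s$ is symmetric about $\frac12$, strictly increasing on $(0,\beta]$, and strictly decreasing on $[\beta,\frac12]$.
\end{lemma}

\begin{proof}
The symmetry is clear, and $s=g$ on $(0,\beta]$. For $0<u<1-\beta$, write $[Q(u),Q(u+\beta)]=[z-w,z+w]$. Then
\[
g'(u)=G(z,w):=\tfrac12e^{-V(z)}\bigl(e^{V(z+w)}+e^{V(z-w)}\bigr).
\]
The function $G$ is even in $z$. It is nondecreasing in $w>0$ because $e^V$ is convex. For $z,w>0$,
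\[
2e^{V(z)}\partial_zG=e^{V(z+w)}\int_0^wV''(z+t)\,dt-e^{V(z-w)}\int_0^wV''(z-t)\,dt>0 .
\]
Also $w$ is a nondecreasing function of $|z|$, since $f$ is symmetric and unimodal. Therefore $g'(u)$ is a strictly increasing function of $|z|$, and hence of $|u-u_0|$, where $u_0=(1-\beta)/2$. If $\beta<u<\frac12$, then $|u-\beta-u_0|>|u-u_0|$, so $s'(u)=g'(u)-g'(u-\beta)<0$.
\end{proof}

Let
\[
\alpha^*=F\bigl(2Q(\tfrac34)\bigr)-\tfrac12 .
\]
Numerically, $\alpha^*\approx0.411$ in the EN model and $\alpha^*\approx0.432$ in the EB model.

\begin{theorem}\label{threshold}
In the EN or EB model, suppose $N$ is odd and $k/\log m\to\infty$.
\begin{enumerate}
\item If $\liminf k/m>\alpha^*$, then w.h.p.\ the winning set is Gehrlein-stable.
\item If $\limsup k/m<\alpha^*$, then w.h.p.\ the Condorcet winner is not elected.
\item If $k/m\to0$, then for every $L$, w.h.p.\ no winner lies in $[-L,L]$. For every $c<1$, w.h.p.\ at least $cN$ voters prefer the Condorcet winner to all of the winners, so the winning set is not locally stable for quota $cN$.
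\end{enumerate}
\end{theorem}

\begin{proof}
The position of the Condorcet winner tends to $0$ in probability. By \eqref{difference},
\[
S_\beta(0)=2F\bigl(\tfrac12Q(\tfrac12+\beta)\bigr)-1 ,
\]
which is greater than $\frac12$ for $\beta>\alpha^*$ and less than $\frac12$ for $\beta<\alpha^*$.

1. Each ballot consists of $k$ adjacent candidates, and it moves weakly to the right as the voter does. A candidate to the left of $W^*$ gets no vote from the median voter or anyone to her right, and so has vote share below $\frac12$. The same holds to the right of $W^*$. It therefore suffices to show that every member of $W^*$ has vote share above $\frac12$.

A member of $W^*$ who is among the $k$ leftmost candidates gets a vote from the median voter and everyone to her left. The $k$ rightmost candidates are handled similarly. If $k\ge m/2$ this covers all of $W^*$, in agreement with \cite{CPPW}, so we may assume $k<m/2$. Fix $\beta$ with $\alpha^*<\beta<\liminf\alpha$. W.h.p.\ all the remaining candidates lie in $[Q(\beta),Q(1-\beta)]$. There $S_{\alpha_-}\ge S_\beta\ge S_\beta(0)>\frac12$ by Lemma \ref{shape}, and Lemma \ref{sampling} completes the argument.

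2. Passing to subsequences, we may assume $\alpha\to\beta<\alpha^*$. The case $\beta=0$ follows from statement 3, so let $\beta>0$ and $u_0=(1-\beta)/2$. We claim that $s(u_0)>s(\frac12)$. If $u_0\ge\beta$, this follows from Lemma \ref{shape}. Otherwise $s(u_0)=g(u_0)=F(0)=\frac12>s(\frac12)$.

Choose a small $\eps>0$ with $s(u_0-2\eps)>s(\frac12)$. By Lemma \ref{shape}, the minimum of $s$ on $[u_0-2\eps,\frac12-\eps]$ is attained at an endpoint, so it exceeds $s(\frac12)$. Let $A$ be the set of points whose quantiles lie in this interval or its mirror image. Then $\mu(A)=\beta+2\eps$. By joint continuity, Corollary \ref{compare} applies with constants $a>b$ and with $D$ a small interval about $0$. So w.h.p.\ no winner lies in $D$, while the Condorcet winner does.

3. Since $V'(x)=x+O(1)$, l'H\^opital's rule gives $(\log F)'(x)\sim|x|$ as $x\to-\infty$. As $\beta\to0$, the length of $[Q(\beta),Q(5\beta)]$ therefore tends to $0$, and $(\log F)'$ is constant on this interval up to a factor $1+o(1)$. Hence $g(t\beta)/\beta\to\sqrt{t(t+1)}$ uniformly for $1\le t\le4$. Uniformly for $2\le t\le4$, it follows that
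\[
\frac{s(t\beta)}\beta\to\sqrt{t(t+1)}-\sqrt{t(t-1)}=\frac{2\sqrt t}{\sqrt{t+1}+\sqrt{t-1}}>1 .
\]
On $D=[-L,L]$ we have $S_\beta/\beta\to1$ uniformly, by \eqref{local}. Corollary \ref{compare}, with $A=[Q(2\alpha_-),Q(4\alpha_-)]$ and constants $a>b>1$, shows that w.h.p.\ no winner lies in $D$. W.h.p.\ the Condorcet winner lies in $[-1,1]$, and then every voter with $|y|<(L-1)/2$ prefers it to all the winners. Now take $L$ large.
\end{proof}

\section{Bloc Voting with Two Issues}

When $d=2$ the gradient term in the curvature disappears, and $K=\Delta V/(4\pi f)$. A standard argument from potential theory shows that light tails force $K$ to be unbounded above.

\begin{theorem}\label{two}
Let $\Omega=\R^2$, and suppose $\int|x|^p\,d\mu<\infty$ for all $p>0$. Assume \eqref{regime}. Then for every $L$, w.h.p.\ no winner lies in $B(0,L)$.
\end{theorem}

\begin{proof}
By Corollary \ref{principle}, it is enough to show that $\sup K=\infty$. Suppose instead that $\Delta V\le2\pi pf$ for some $p>0$. Let $\overline V(r)$ be the mean of $V$ on the circle $|x|=r$. By the divergence theorem,
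\[
2\pi r\,\overline V'(r)=\int_{B(0,r)}\Delta V\le2\pi p .
\]
So $\overline V(r)\le\overline V(1)+p\log r$ for $r\ge1$. By Jensen's inequality, the mean of $f$ on the same circle is at least $e^{-\overline V(1)}r^{-p}$. Then $\int|x|^p\,d\mu=\infty$, a contradiction.
\end{proof}

Theorem \ref{two} applies to the Gaussian and four-Gaussian electorates of \cite{EF17}, and gives an asymptotic form of the inversion effect. In contrast with Theorem \ref{one}, some assumption on the tails is necessary.

\begin{example}\label{sphere}\textbf{An electorate that elects its center.}
Let $f(x)=\pi^{-1}(1+|x|^2)^{-2}$ on $\R^2$, and let $0<\beta<\frac12$. We show that $S_\beta(x)$ is a strictly decreasing function of $|x|$.

Stereographic projection sends $x$ to a point of the unit sphere with polar angle $2\arctan|x|$, and sends $\mu$ to normalized area. The disc of mass $\beta$ centered at a voter $y$ becomes a cap of angular radius $\phi$, where $\cos\phi=1-2\beta$. The voter belongs to $E_\beta(x)$ exactly when this cap contains the image of $x$. The center of the cap has the same longitude as $y$, and its polar angle $\vartheta\in[0,\pi-\phi)$ satisfies
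\[
|y|=\frac12\Bigl(\tan\frac{\vartheta+\phi}2+\tan\frac{\vartheta-\phi}2\Bigr)=\frac{\sin\vartheta}{\cos\vartheta+\cos\phi}.
\]
Write $b=\cos\phi$ and $c=\cos\vartheta$. The voters whose caps are centered within angle $\vartheta$ of the pole have mass $|y|^2/(1+|y|^2)=(1-c^2)/(1+2bc+b^2)$. Differentiating with respect to the area $(1-c)/2$, we find that the centers have density
\[
w(\vartheta)=\frac1b\left(1-\frac{(1-b^2)^2}{(1+2bc+b^2)^2}\right)
\]
for $\vartheta\le\pi-\phi$, and density zero beyond. This function decreases strictly to $w(\pi-\phi)=0$. Hence
\[
S_\beta(x)=\int_0^{\pi-\phi}\bigl(-w'(\vartheta)\bigr)\,P(\vartheta,x)\,d\vartheta ,
\]
where $P(\vartheta,x)$ is the area common to the polar cap of radius $\vartheta$ and the cap of radius $\phi$ about the image of $x$. This area is nonincreasing in $|x|$, and strictly decreasing while the two boundary circles cross. For each $x\ne0$ they cross for a nonempty open set of $\vartheta\in(0,\pi-\phi)$. This proves the monotonicity.

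The formula also shows that $S_\beta(x)$ is continuous in $\beta$. Suppose $k/m\to\beta$, and let $\eps>0$ be small. Apply Corollary \ref{compare} with $A$ the central disc of mass $\beta+\eps$ and $D$ the complement of the central disc of mass $\beta+2\eps$. W.h.p.\ all the winners lie in the second disc. Letting $\beta$ and $\eps$ decrease slowly with $m$, we obtain a sequence $k(m)$ satisfying \eqref{regime} for which all the winners converge to the origin in probability.
\end{example}

The other two electorates in \cite{EF17} are uniform on a disc and on a square. Here $K=0$, and the election is decided by the edge effect observed in that paper.

\begin{proposition}\label{edge}
Let $\mu$ be uniform on a bounded open convex set $\Omega\subset\R^d$, where $d\ge2$. Suppose $k/m\to0$ and $k/\log m\to\infty$. For every compact $D\subset\Omega$, w.h.p.\ no winner lies in $D$.
\end{proposition}

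\begin{proof}
Let $\beta$ be small, and define $r$ by $\omega r^d=\beta\operatorname{vol}(\Omega)$. For $x\in D$ we have $E_\beta(x)=B(x,r)$, so $S_\beta(x)=\beta$.

Let $A$ be the set of points of $\Omega$ whose distance from the boundary lies in $[1.2r,1.3r]$. This distance is $1$-Lipschitz, so $A$ meets every ray from a fixed interior point in a set of length at least $0.1r$, at a distance from that point which is bounded below. Thus $\mu(A)$ is at least a constant times $r$, and $\mu(A)/\beta\to\infty$.

For $x\in A$, the set $E_\beta(x)\cap\Omega$ contains $B(x,r)$, which has mass $\beta$. Let $\theta$ be the unit vector pointing from $x$ to a nearest boundary point, and let $y\in B(x+r\theta,0.1r)$. Then $y$ lies in $\Omega$, within $0.4r$ of a supporting hyperplane. So for $\rho\ge r$, at least a fraction $c=c(d)>0$ of $B(y,\rho)$ lies outside $\Omega$. It follows that $y\in E_\beta(x)$ whenever $r<|y-x|\le(1-c)^{-1/d}r$. These additional voters have mass $c'\beta$, where $c'=c'(d)>0$. Now apply Corollary \ref{compare} with $a=1+c'$ and $b=1$, defining $A$ using $\beta=\alpha_-$.
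\end{proof}

\section{More than Two Issues}

For $d\ge3$, a large gradient lowers the curvature. We show that for the following electorates this keeps all the winners out of the tails.

\begin{definition}
The density $f=e^{-V}$ has Gaussian-like tails if $\Omega=\R^d$, the Hessian of $V$ is bounded, and there is $c_0>0$ such that $|\nabla V(x)|\ge c_0|x|$ for all large $|x|$.
\end{definition}

This includes every nondegenerate normal distribution. It also includes finite mixtures of them with a common covariance matrix, since $V$ then differs from a positive definite quadratic form by a function with bounded gradient and Hessian.

\subsection{An Exponential Electorate}

Far from the center, such a density looks locally like an exponential function. Ballots there can be so wide that the density changes greatly across a single ballot, and \eqref{local} does not apply. We need an inequality that holds for ballots of every size.

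\begin{proposition}\label{exponential}
Let $d\ge3$ and $h(z)=e^{z_1}$. Then $R^h(z,0)\to\infty$ as $|z|\to\infty$. The function $I(t)=S^h_t(0)$ is continuous, and $I(t)<t$ for every $t>0$.
\end{proposition}

\begin{proof}
Let $M(\rho)=\int_{B(0,\rho)}h$, so that $R^h(z,0)=e^{z_1}M(|z|)$. On $|z|=\rho$ this is at least $e^{-\rho}M(\rho)$, the mass of $B(-\rho e_1,\rho)$. As $\rho\to\infty$, these balls exhaust the half-space $z_1<0$, which has infinite mass. This proves the first claim.

For a unit vector $\theta$ write $a=\theta_1$, and let
\[
\sigma(\rho)=\sigma_d(\rho)=\langle e^{a\rho}\rangle=\sum_{j\ge0}\frac{\rho^{2j}}{2^jj!\,d(d+2)\cdots(d+2j-2)},\qquad\tau=\frac{\sigma'}\sigma\in(0,1).
\]
Polar coordinates give $M'=d\omega\rho^{d-1}\sigma$. Since $\Delta h=h$, the divergence theorem gives $M=d\omega\rho^{d-1}\sigma'$. Hence $\tau=M/M'$ and $\sigma''+(d-1)\sigma'/\rho=\sigma$.

\emph{Step 1: three inequalities.} We claim that for $\rho>0$,
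\begin{equation}\label{bessel}
\rho\ge\frac{2\tau}{1-\tau^2},\qquad\rho\tau'\le\tau,\qquad\frac{\tau^2}{1-\tau^2}\le\frac{\rho^2}{d^2}.
\end{equation}
These are bounds of a familiar kind for a ratio of modified Bessel functions, and we include short proofs. Since $\log\sigma$ is convex, $0\le\tau'=1-\tau^2-(d-1)\tau/\rho$, which gives the first.

The series shows that $\sigma_d'=\rho\sigma_{d+2}/d$. So $d\tau/\rho=\sigma_{d+2}/\sigma_d$ is the mean of $d/(d+2j)$ when $j$ is weighted by the terms of the series for $\sigma_d$. Its derivative is the covariance of $d/(d+2j)$ and $2j/\rho$, which is negative. This gives the second inequality.

For the third, $(d-1)(d+2)\ge d^2$ and $\sigma_{d+4}\le\sigma_{d+2}$ imply
\[
(\sigma^2-\sigma'^2)'=\frac{2(d-1)}{d^2}\,\rho\,\sigma_{d+2}^2\ge\frac{2}{d+2}\,\rho\,\sigma_{d+2}\sigma_{d+4}=(\sigma_{d+2}^2)' .
\]
Both $\sigma^2-\sigma'^2$ and $\sigma_{d+2}^2$ equal $1$ at $\rho=0$. Therefore $\sigma^2-\sigma'^2\ge\sigma_{d+2}^2=d^2\sigma'^2/\rho^2$, as required.

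\emph{Step 2: the derivative of $I$.} The boundary of $E^h_t(0)$ in direction $\theta$ is at the distance $\rho=\rho(a,t)$ that solves $e^{a\rho}M(\rho)=t$. Since $a+1/\tau>0$, this is a smooth function on $[-1,1]\times(0,\infty)$, with
\[
\partial_a\rho=-\frac{\rho\tau}{1+a\tau},\qquad\partial_t\rho=\frac{\tau}{t(1+a\tau)} .
\]
From now on $\sigma$, $\tau$ and $\tau'$ are evaluated at $\rho(a,t)$. We have $I(t)=\bigl\langle d\omega\int_0^{\rho}s^{d-1}e^{as}\,ds\bigr\rangle$. So $I$ is smooth, $I(0+)=0$, and
\[
I'(t)=\left\langle\frac1{\sigma(1+a\tau)}\right\rangle=\left\langle\frac1\sigma-a\psi(a)\right\rangle,\qquad\text{where }\psi(a)=\frac{\tau}{\sigma(1+a\tau)} .
\]

\emph{Step 3: integration by parts.} The density of $a$ is proportional to $(1-a^2)^{(d-3)/2}$, so $\langle a\psi\rangle=\langle(1-a^2)\psi'\rangle/(d-1)$. Using the formula for $\partial_a\rho$, we compute
\[
-\psi'(a)=\frac{\tau^2}{\sigma(1+a\tau)^2}\,U,\qquad\text{where }U=1-\rho\tau+\frac{\rho\tau'}{\tau(1+a\tau)} .
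\]
Therefore
\[
I'(t)=\left\langle\frac1\sigma\Bigl(1+\frac{(1-a^2)\tau^2}{(1+a\tau)^2}\cdot\frac U{d-1}\Bigr)\right\rangle .
\]
The first two inequalities in \eqref{bessel} give
\[
U\le1-\frac{2\tau^2}{1-\tau^2}+\frac1{1-\tau}=1+\frac{1+2\tau}{1+\tau}\le\frac52 .
\]
Since $(1+a\tau)^2-(1-a^2)(1-\tau^2)=(a+\tau)^2$, the third gives
\[
0\le\frac{(1-a^2)\tau^2}{(1+a\tau)^2}\le\frac{\tau^2}{1-\tau^2}\le\frac{\rho^2}{d^2}.
\]
Finally, $\sigma\ge1+\rho^2/(2d)$. Combining these bounds,
\[
I'(t)\le\left\langle\frac{1+\frac{5}{d(d-1)}\cdot\frac{\rho^2}{2d}}{1+\frac{\rho^2}{2d}}\right\rangle<1,
\]
because $d(d-1)\ge6$. Hence $I(t)<t$.
\end{proof}

\subsection{Candidates in the Tails}

\begin{proposition}\label{tails}
Suppose $d\ge3$ and $f$ has Gaussian-like tails. There are $L$ and $\beta_0>0$ such that $S_\beta(x)\le\beta$ whenever $|x|\ge L$ and $0<\beta\le\beta_0$.
\end{proposition}

\begin{proof}
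Otherwise there are $|x_n|\to\infty$ and $\beta_n\to0$ with $S_{\beta_n}(x_n)>\beta_n$. Let $\lambda_n=|\nabla V(x_n)|$, which for large $n$ lies between two positive multiples of $|x_n|$. Choose an orthogonal matrix $O_n$ with $O_ne_1=-\nabla V(x_n)/\lambda_n$, and put
\[
h_n(z)=\frac{f(x_n+O_nz/\lambda_n)}{f(x_n)},\qquad t_n=\frac{\beta_n\lambda_n^d}{f(x_n)} .
\]
A change of variables gives $S^{h_n}_{t_n}(0)/t_n=S_{\beta_n}(x_n)/\beta_n>1$. The function $\log h_n$ has value $0$ and gradient $e_1$ at the origin, and its Hessian is $O(\lambda_n^{-2})$ everywhere. So $h_n\to h=e^{z_1}$ in $C^2$ on every ball. Passing to a subsequence, assume $t_n\to t\in[0,\infty]$. We find a contradiction in each case.

\emph{Case 1: $t=0$.} Since $d\ge3$, we have $K_h(0)<0$. By Proposition \ref{expansion}, $S^{h_n}_{t_n}(0)<t_n$ for large $n$.

\emph{Case 2: $0<t<\infty$.} By Proposition \ref{exponential}, we can choose $t'>t$ with $I(t')<t$, and then $\ell$ such that $R^h(z,0)>t'$ on $|z|=\ell$. On $B(0,\ell)$, the functions $R^{h_n}(\cdot,0)$ converge uniformly to $R^h(\cdot,0)$. For large $n$, the star-shaped set $E^{h_n}_{t_n}(0)$ therefore misses the sphere $|z|=\ell$. So it lies in $B(0,\ell)$, and hence in $E^h_{t'}(0)$. Thus $\limsup S^{h_n}_{t_n}(0)\le I(t')<t$.

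\emph{Case 3: $t=\infty$.} Below, $c$ and $C$ are positive constants depending only on $f$, which may change from line to line. Let $C_0$ bound the operator norm of the Hessian of $V$. Suppose $|y|$ is large and $0<\rho\le|y|$. Put $\lambda=|\nabla V(y)|$ and $\rho'=\rho\min\{1,c_0/(2C_0)\}$, so that $C_0\rho'\le\lambda/2$. On the part of $B(y,\rho')$ where $(z-y)\cdot\nabla V(y)\le-\lambda\rho'/2$, Taylor's theorem gives $V(z)\le V(y)-\lambda\rho'/4$. Hence $\mu(B(y,\rho))\ge cf(y)\rho^de^{c|y|\rho}$. For $y\in E_{\beta_n}(x_n)$ with $|y|$ large, this shows that
\begin{equation}\label{pointwise}
f(y)\le C\beta_n\rho^{-d}e^{-c|y|\rho}\qquad\text{whenever }0<\rho\le\min\{|y|,|y-x_n|\}.
\end{equation}
We divide $E_{\beta_n}(x_n)$ into three parts, using a large constant $\ell$.

On the part where $\ell/\lambda_n<|y-x_n|\le|x_n|/2$, we have $|y|\ge|x_n|/2\ge c\lambda_n$. We may take $\rho=|y-x_n|$ in \eqref{pointwise}. The mass of this part is then at most $C\beta_n\int_\ell^\infty e^{-cs}\,ds/s$. Fix $\ell$ so that this is at most $\beta_n/2$.

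The part where $|y-x_n|\le\ell/\lambda_n$ has mass at most $(\beta_n/t_n)\int_{B(0,\ell)}h_n=o(\beta_n)$.

On the part where $|y-x_n|>|x_n|/2$, the infimum of $|y|$ tends to infinity. Indeed, balls with bounded centers and radii above $|x_n|/2$ have mass tending to $1$, which exceeds $\beta_n$. Also $|y|<3|y-x_n|$ on this part, so we may take $\rho=|y|/3$ in \eqref{pointwise}. This gives $f(y)\le C\beta_ne^{-c|y|^2}$, and the mass of this part is $o(\beta_n)$.

Adding the three parts, $S_{\beta_n}(x_n)<\beta_n$ for large $n$.
\end{proof}

\subsection{Winning Sets}

\begin{theorem}\label{three}
Suppose $d\ge3$ and $f$ has Gaussian-like tails. Then $K$ attains a positive maximum, on a compact set $Z$. If \eqref{regime} holds, then for every $\eps>0$, w.h.p.\ every winner lies within distance $\eps$ of $Z$.
\end{theorem}

\begin{proof}
If $K\le0$ everywhere, then $\Delta f\ge0$ everywhere. The mean value inequality then gives $\mu(B(0,\rho))\ge f(0)\omega\rho^d$ for all $\rho$, which is impossible. So $K$ is positive somewhere. It is negative outside a bounded set, since $\Delta V$ is bounded and $|\nabla V|\to\infty$. This proves the first statement.

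Let $D$ be the set of points at distance at least $\eps$ from $Z$, and take $L$ from Proposition \ref{tails}. Choose $0<\kappa_1<\kappa_2<\max K$ with $K<\kappa_1$ on the compact set $D\cap B(0,L)$. For large $m$,
\[
S_{\alpha_+}\le(1+\kappa_1\alpha^{2/d})\,\alpha_+\quad\text{on }D,
\]
by \eqref{local} inside $B(0,L)$ and by Proposition \ref{tails} outside it. On a small ball $A$ about a point of $Z$, formula \eqref{local} gives $S_{\alpha_-}\ge(1+\kappa_2\alpha^{2/d})\alpha_-$. By Corollary \ref{compare}, w.h.p.\ no winner lies in $D$.
\end{proof}

\begin{corollary}\label{gauss}
Let $d\ge3$, and let $\mu$ be normal with mean $0$ and positive definite covariance matrix $\Sigma$. Let $\gamma$ be the largest eigenvalue of $\Sigma$. If \eqref{regime} holds, then for every $\eps>0$, w.h.p.\ every winner lies within $\eps$ of
\[
Z=\{x:\Sigma x=\gamma x,\ |x|^2=\gamma t^*\},\qquad\text{where }t^*=\frac{d\,\gamma\tr\Sigma^{-1}}{d-2}-d\ \ge\ \frac{2d}{d-2}.
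\]
For the standard normal distribution, $Z$ is the sphere of radius $\sqrt{2d/(d-2)}$.
\end{corollary}

\begin{proof}
Put $t=x^T\Sigma^{-1}x$. Up to a positive constant, $K(x)$ equals
\[
e^{t/d}\Bigl(\tr\Sigma^{-1}-\frac{d-2}d|\Sigma^{-1}x|^2\Bigr)\le e^{t/d}\Bigl(\tr\Sigma^{-1}-\frac{d-2}{d\gamma}\,t\Bigr),
\]
with equality exactly when $\Sigma x=\gamma x$. The right side has its unique maximum at $t=t^*$. The lower bound on $t^*$ follows from $\gamma\tr\Sigma^{-1}\ge d$.
\end{proof}

For the standard normal distribution, the limiting radius is $\sqrt6$ with three issues and $2$ with four, and it decreases to $\sqrt2$ as $d$ grows. The root mean square distance of a voter from the center is $\sqrt d$. By this measure the winners are more extreme than the voters when $d=3$, equally extreme when $d=4$, and more moderate when $d\ge5$. If the largest eigenvalue of $\Sigma$ is simple, then $Z$ consists of two opposite points on the main axis of disagreement, and w.h.p.\ every winner is close to one of them.

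\section{Conclusion}

We have located the Bloc winners in large spatial elections in which candidates are drawn from the electorate and voters are sincere. Under \eqref{regime}, a smooth electorate on an interval gives almost all of the seats to its extremes. With two issues the winners move outward for positive densities with all moments finite, but they need not do so for heavy tails. With three or more issues and Gaussian-like tails, they settle where the curvature is largest. In the two spatial models of \cite{CPPW}, Gehrlein-stability survives with high probability somewhat below $k=m/2$, down to the ratio $\alpha^*$. Below that ratio, provided $k/\log m\to\infty$, even the Condorcet winner loses.

All of these results are asymptotic. They do not cover bounded $k$, and we do not claim that the growth conditions are the weakest possible. The result of \cite{TUK} for $k=1$ suggests that chance gaps between candidates decide the election when $k$ is very small, and it would be useful to know where that behavior ends. Other open questions are how the seats are divided within the set $Z$, and which heavy-tailed electorates in the plane elect their center.

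\end{document}
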